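# HOW MANY LENSES DOES A TREE NEED? A DEPTH–WIDTH TRADEOFF FOR DEEP LINEARLY GATED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Deep Linearly Gated Network (DLGN) of width $2^D$ can copy a complete, orthogonal, balanced oblique decision tree of depth $D$ by spending one layer on each level. We determine, up to a constant factor, how many of these layers are needed. Our results concern mean-squared approximation on the sphere, for large $D$, by networks whose absolute path coefficients sum to at most $2^{D^{5/4}}$. In this setting, a DLGN with $L\le 2\log_2 D$ layers explains a vanishing fraction of the label variance unless it has
$$2^{\,D+D/(\lambda^L-1)-O(D^{3/4})}$$
gates, where $\lambda\approx1.78$ is an explicit constant. A complementary construction shows that, at fixed accuracy and width $2^{D+b}$ with $0\le b\le D$, the least sufficient depth is $\Theta(\log(2+D/(b+1)))$. At width $2^D$, the depth can therefore be cut from $D$ to order $\log D$, and no further. Under the analogous restrictions, one-hidden-layer networks with any activation need width at least $2^{2.28D}$, while two hidden ReLU layers of width $O(2^D)$ suffice.

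## 1 INTRODUCTION

*Layers as Lenses* (Anonymous, 2027) proposes that each layer of a gated network fits data that the other layers have reweighted. It develops this view for DLGNs on labels given by oblique decision trees (ODTs), following Banerjee et al. (2025). Its DLGNs have as many layers as the tree has levels, and its multi-path model has width $2^{D-1}$. It also reports that ReLU networks do well with two hidden layers and poorly with one, and leaves the failure unexplained.

How many layers must a lens contain before a network of width about $2^D$ can fit the tree? Three lines of earlier work bear on this question.

1. *One hidden layer can be inefficient.* (Eldan & Shamir, 2016; Venturi et al., 2022; Bortolotto et al., 2026; Zhu & Ren, 2026). These works prove exponential lower bounds for sums of ridge functions, on targets designed for the purpose. For trees, Kumar (2026) shows that exact shallow representation requires infinite norm. These results do not cover products of gates.

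2. *Further layers keep helping.* (Impagliazzo et al., 1997; Safran, 2026; Ren et al., 2026). These separations concern compositions of threshold, ReLU or smooth units. Our tradeoff has the same $n^{1+c^{-L}}$ shape as the wire bound for parity in the first of them. In a DLGN, however, every gate reads the whole input, and layers interact only by multiplication.

3. *Sums of few simple terms have low rank.* (Nisan & Wigderson, 1997; Cohen et al., 2016; Zhu & Ren, 2026). We use an argument of this type. On its own it only counts terms. A DLGN of width $M$ has $M^L$ paths, and $2^{O(D)}$ paths already suffice with a constant number of layers (Theorem 4.1). Counting paths therefore cannot force width beyond $2^D$ once $L$ exceeds a constant.

The missing step is to exploit the fact that the paths share their gates. We do this by combining cell sampling from data-structure lower bounds (Panigrahy et al., 2010) with a sunflower-style decomposition (Alweiss et al., 2021; Park & Pham, 2024). We know of no earlier width lower bound for these trees that is superlinear in the number of nodes, at any depth.

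### 1.1 Contributions

We prove a width lower bound at every depth $L\le2\log_2D$ (Theorem 3.1). It allows arbitrary gate directions, biases and gate functions. We also construct bias-free DLGNs that attain the optimal order of depth at every width between $2^D$ and $4^D$ (Theorem 4.1 and Corollary 4.2). Section 5 draws the consequences for ReLU networks.

The lower bounds hold for large $D$, under a superpolynomial cap on the total size of the path coefficients. They apply to squared loss, and to log loss when the output norm is controlled. All results concern representation and make no assumption about training.

## 2 DECISION TREE DATA AND GATED NETWORK ARCHITECTURE

Throughout, $\log$ has base 2.

### 2.1 The Oblique Decision Tree Data Setting

Take a complete binary tree with decision nodes at levels $0,\dots,D-1$. Give these nodes orthonormal vectors $\mathbf u_i\in\mathbb R^d$, where $d\ge2^D-1$. An input $\mathbf x$, uniform on the unit sphere, descends from the root according to the signs of $\mathbf u_i^\top\mathbf x$. Nodes at level $D-1$ are *leaves*, and their children are *label nodes*. An input that reaches leaf $j$ gets the label $y^*(\mathbf x)=\operatorname{sign}(-\mathbf u_j^\top\mathbf x)$.

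For functions of $\mathbf x$, we write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\mathbb E[f^2]$.

### 2.2 The Architecture Setting

A DLGN of width $M$ and depth $L$ computes
$$\hat y(\mathbf x)=\sum_{\pi=(m_1,\dots,m_L)\in[M]^L}a_\pi\prod_{\ell=1}^L\phi(\mathbf w_{m_\ell,\ell}^\top\mathbf x),\qquad a_\pi=\prod_{\ell=2}^La_{\ell,m_{\ell-1},m_\ell},\tag{1}$$
where $\phi(u)=1/(1+e^{-\beta u})$ for a fixed $\beta>0$. Its *path mass* is $\sum_\pi|a_\pi|$. The gating vectors may have any norm.

Our lower bound applies to a larger class.

**Definition 2.1.** An *$(m,L,B)$ path model* consists of a set $\mathcal W\subset\mathbb R^d$ of at most $m$ vectors and a function
$$\hat y=\sum_{\pi\subseteq\mathcal W,\ |\pi|\le L}g_\pi,\qquad\sum_\pi\|g_\pi\|\le B,$$
where $g_\pi$ is any square-integrable function of $(\mathbf w^\top\mathbf x)_{\mathbf w\in\pi}$. We call the sets $\pi$ *paths*.

A DLGN of path mass at most $B$ is an $(ML,L,B)$ path model. This remains true if its gates have biases or its coefficients $a_\pi$ are chosen freely.

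## 3 LIMITS OF DLGNS WITH FEW LAYERS

### 3.1 The Lower Bound

The constant in the bound comes from the distribution $q_n=8/(\pi^2(2n+1)^2)$ on $n=0,1,2,\dots$. Put
$$s=\sum_{n\ge0}q_n\log\frac1{q_n}\approx1.2809,\qquad\lambda=1+\frac1s\approx1.7807.$$

**Theorem 3.1 (Few lenses require many gates).** *There are absolute constants $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, $d\ge2^D-1$ and $1\le L\le2\log D$. Let $\hat y$ be an $(m,L,B)$ path model with $B\le2^{D^{5/4}}$ and*
$$\log m\le D+\frac{D}{\lambda^L-1}-11D^{3/4}.$$
*Then*
$$|\langle y^*,\hat y\rangle|\le e^{-c\sqrt D}\,(1+\|\hat y\|).$$

Write $\delta=e^{-c\sqrt D}$. Expanding the square and minimizing over $\|\hat y\|$ gives
$$\|\hat y-y^*\|^2\ge1-3\delta.\tag{2}$$
Since $\ln(1+e^{-u})\ge\ln2-u/2$, the log loss is at least $\ln2-\delta(1+\|\hat y\|)/2$. It therefore stays at chance level, up to $o(1)$, whenever $\|\hat y\|$ is polynomial in $D$.

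The cap on $B$ is mild. At these depths, a DLGN whose width and edge weights are polynomial in $2^D$ has path mass $2^{O(D\log D)}$.

For fixed $L$ and large $D$, the theorem requires width at least $(2^D)^\alpha$ for the following exponents, rounded down.

| Layers $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exponent $\alpha$ | 2.28 | 1.46 | 1.21 | 1.11 | 1.05 |

### 3.2 Why Sharing Gates Does Not Remove the Cost

We outline the proof here and give it in Appendix A.2.

Fix a leaf. Its bottom $t$ decisions define an orthant. Approximating that orthant from a translation-invariant space of polynomials requires dimension about $2^{st}$ or more.

Now suppose there are $2^{D+b}$ gates, and keep each with probability well below $2^{-b-t}$. The surviving gates span far fewer than $2^{D-t}$ dimensions. Their span is therefore nearly orthogonal to the bottom $t$ decision vectors of a typical leaf.

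The Park–Pham theorem turns this into a statement about paths. Among the paths containing a given set of gates, those that see new directions in the bottom $t$ levels can be grouped by further shared gates. Each further gate multiplies the number of groups by about $2^{b+t}$ at most.

If there are $2^{st}$ groups at one stage, there are at most about $2^{st+b+t}$ at the next. One more gate thus extends the number of levels that can be fitted from $t$ to at most $\lambda t+b/s$. After $L$ gates this number is at most $b(\lambda^L-1)$, and it must reach $D$.

## 4 A CONSTRUCTION WITH THE OPTIMAL ORDER OF DEPTH

The upper levels of the tree have few nodes, so a layer assigned to them has spare gates. We use these gates to handle many levels at once. Two layers then remove a constant fraction of the remaining levels.

**Theorem 4.1 (Logarithmically many lenses suffice).** *There is an absolute constant $C$ with the following property. Let $D\ge2$, $d\ge2^D-1$ and $0<\epsilon\le1/2$, and let $b\ge0$ be an integer. Some DLGN of the form (1), with width $2^{D+b}$, path mass at most $2^{C(D+b)}$ and depth*
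$$L\le C\Big(\log\Big(2+\frac D{b+1}\Big)+\log\frac1\epsilon\Big),$$
*satisfies $\|\hat y-y^*\|\le\epsilon$.*

**Corollary 4.2 (Depth–width tradeoff).** *Fix $0<\epsilon\le1/2$. Let $D$ be sufficiently large, let $d\ge2^D-1$, and let $0\le b\le D$ be an integer. Among DLGNs of width $2^{D+b}$ and path mass at most $2^{D^{5/4}}$, the least depth that achieves $\|\hat y-y^*\|\le\epsilon$ is*
$$\Theta\Big(\log\Big(2+\frac D{b+1}\Big)\Big).$$
*The implied constants depend only on $\epsilon$.*

In this setting, width $2^D$ calls for depth $\Theta(\log D)$. The same holds even at width $2^{D+D^{0.99}}$. Width $(2^D)^{1+\gamma}$, for a small fixed $\gamma>0$, calls for depth $\Theta(\log(1/\gamma))$.

## 5 RELU EXTENSIONS AND BROADER INTERPRETATION

A network with one hidden layer is a path model with $L=1$, whatever its activations and biases. Suppose the $L^2$ norms of its terms sum to at most $2^{D^{5/4}}$. By (2), for large $D$ it needs more than
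$$2^{(1+s)D-11D^{3/4}}\ge2^{2.28D}$$
neurons to explain any fixed fraction of the variance.

A second hidden layer removes this cost through the standard encoding of a tree. Let $\rho(u)=\operatorname{ReLU}(Ku)-\operatorname{ReLU}(Ku-1)$. For each label node, form
$$\operatorname{ReLU}\Big(\sum_i\rho(\pm\mathbf u_i^\top\mathbf x)-(D-1)\Big),$$
where the sum runs over its ancestors and the signs point towards it. Weight this neuron by the label. Only the neuron of the label node reached by $\mathbf x$ can be nonzero, and it equals 1 when all $D$ margins exceed $1/K$. Both layers have width $O(2^D)$, and the error tends to zero as $K\to\infty$.

So, under the cap on path mass, no DLGN of fixed depth matches a two-hidden-layer ReLU network in width on this data. This limits the analogy between the two architectures drawn by Anonymous (2027).

The gap between one and two hidden layers agrees in direction with that paper's experiments, but does not fully explain them. Our bound is asymptotic and gives no numerical information at $D=5$. It also does not bound the accuracy of $\operatorname{sign}(\hat y)$. Kumar (2026) discusses the difference between fitting a tree's values and matching its decisions after thresholding.

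## 6 CONCLUSION

For mean-squared approximation of deep orthogonal trees with capped path mass, a DLGN of width $2^D$ needs $\Theta(\log D)$ layers. At fixed depth, the excess in the width exponent decays geometrically with the number of layers but never reaches zero. Our upper and lower bounds do not give the same rate of decay. It also remains open whether the cap can be removed, and whether gradient descent finds networks of the optimal depth.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.

## A APPENDIX

### A.1 Notations

We extend functions on the sphere by $g(\mathbf x)=g(\mathbf x/|\mathbf x|)$ and take $\mathbf x$ to be standard Gaussian. This preserves all norms and inner products. We write $\mathsf H_t$ for $L^2$ of the standard Gaussian measure on $\mathbb R^t$.

For a subspace $V$, $P_V$ is the orthogonal projection onto it. Matrix norms are operator norms unless marked $F$ for Frobenius. For $X\subseteq\mathcal W$, let $W_X=\operatorname{span}X$. A *$p$-sample* contains each element of $\mathcal W$ independently with probability $p$.

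We use the following form of the main theorem of Park & Pham (2024).

**Theorem (Park–Pham).** *There is an absolute constant $K_0$ with the following property. Let $\mathcal F$ be a family of nonempty subsets of a finite set, each of size at most $L$. Suppose a $p$-sample contains a member of $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$, and*
$$\sum_{J\in\mathcal C}\Big(\frac p{K_0\log(2L)}\Big)^{|J|}\le\frac12.$$

### A.2 Proof for Theorem 3.1

All estimates below assume that $D$ exceeds an absolute constant. Set
$$\Delta=D^{3/4},\quad r=\lceil D^{2/3}\rceil,\quad\eta=2^{-r},\quad k=2^r,\quad\bar b=\frac{D-4\Delta}{\lambda^L-1}.$$
Then $Lr=O(r\log D)=o(\Delta)$. Since $1/(\lambda^L-1)\le s<1.3$, the assumption on $m$ gives
$$\log m\le D+\bar b-5\Delta.\tag{3}$$
For $0\le\nu\le L$, set
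$$\tau_\nu=4\Delta+\bar b(\lambda^\nu-1),\quad t_\nu=\lfloor\tau_\nu\rfloor,\quad\kappa_\nu=2^{\bar b\lambda^\nu-1},\quad p_\nu=\min\Big\{1,\frac{K_0\log(2L)}{\kappa_\nu}\Big\}.$$
We have $1\le t_0\le\dots\le t_L=D$, and $\kappa_\nu$ increases with $\nu$.

For a leaf $j$, list the coordinates on its branch from the bottom up as $\mathbf z^{(j)}=(z_1,\dots,z_D)$. Here $z_1=-\mathbf u_j^\top\mathbf x$. The other coordinates are $\pm\mathbf u_i^\top\mathbf x$ for the ancestors $i$, signed so that $\mathbf x$ reaches $j$ when they are all positive. Let $T_{j,t}\mathbf x=(z_1,\dots,z_t)$. Almost surely,
$$y^*=2^{-(D-1)/2}\sum_jF(\mathbf z^{(j)}),\qquad F(\mathbf z)=\operatorname{sign}(z_1)\prod_{i=2}^D\sqrt2\,\mathbf 1(z_i>0).\tag{4}$$
Each factor of $F$ has norm 1.

#### Step 1: Sampling the gates

Let $V_\nu$ be the span of the union of $L$ independent $p_\nu$-samples. Call a leaf $j$ *good* if
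$$\Pr\big(\|T_{j,t_\nu}P_{V_\nu}\|>\eta^L\big)<2^{-L}\qquad\text{for every }\nu<L.$$

**Lemma A.1.** *The fraction of leaves that are not good is at most $2^{-\Delta/2}$.*

*Proof.* A node at level $\ell$ lies on the branches of a $2^{-\ell}$ fraction of the leaves. The map $T_{j,t}$ involves only levels $\ell\ge D-t$. Hence, for a uniform leaf $j$ and any subspace $V$,
$$\mathbb E_j\|T_{j,t}P_V\|_F^2\le2^{t-D}\sum_i|P_V\mathbf u_i|^2\le2^{t-D}\dim V.$$
We have $\mathbb E\dim V_\nu\le Lp_\nu m$. By (3) and the definitions of $\tau_\nu$ and $p_\nu$,
$$\mathbb E_j\mathbb E\|T_{j,t_\nu}P_{V_\nu}\|_F^2\le2K_0L\log(2L)\,2^{-\Delta}.$$
Apply Markov's inequality to the sample, then to $j$, and sum over $\nu$. The fraction in question is at most
$$L\,2^L\eta^{-2L}\cdot2K_0L\log(2L)\,2^{-\Delta}\le2^{-\Delta/2}.\qquad\square$$

#### Step 2: Grouping the paths

**Lemma A.2.** *Let $j$ be good. There is a family of subsets of $\mathcal W$ of size at most $L$, called cores, with the following properties.*

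1. *There are at most $2^{s(\tau_\nu-4\Delta)}$ cores of size $\nu$.*
2. *Each core $A$ of size $\nu$ comes with a subspace $E_A\subseteq\mathbb R^{t_\nu}$ of dimension at most $L$.*
3. *Each path $\pi$ can be assigned a core $A$ such that, with $\nu=|A|$,*
$$\operatorname{dist}(T_{j,t_\nu}\mathbf v,E_A)\le\eta\qquad\text{for every unit vector }\mathbf v\in W_\pi.\tag{5}$$

*Proof.* Fix any $A\subseteq\mathcal W$ of size $\nu<L$, and write $T=T_{j,t_\nu}$. Say that a set $X$ *escapes* a subspace $E$ if some unit vector $\mathbf v\in W_X$ has $\operatorname{dist}(T\mathbf v,E)>\eta$.

**Choosing the subspace.** We claim that some $E_A$ of dimension at most $\nu$ satisfies
$$\Pr(A\cup S\text{ escapes }E_A)\le\tfrac12\tag{6}$$
for a $p_\nu$-sample $S$.

Suppose not. Draw independent $p_\nu$-samples $S_0,\dots,S_{L-1}$, and let $V$ be the span of their union. For $i=0,\dots,\nu$ in turn, look for a unit vector $\mathbf v_i\in W_{A\cup S_i}$ with
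$$\operatorname{dist}\big(T\mathbf v_i,\ \operatorname{span}(T\mathbf v_0,\dots,T\mathbf v_{i-1})\big)>\eta.$$
Each attempt succeeds with conditional probability greater than $1/2$, so all succeed with probability greater than $2^{-L}$. Since $j$ is good, there is an outcome in which all succeed and $\|TP_V\|\le\eta^L$.

In that outcome, $T\mathbf v_0,\dots,T\mathbf v_\nu$ span a parallelepiped of volume greater than $\eta^{\nu+1}\ge\eta^L$. On the other hand, all the $\mathbf v_i$ lie in $V+W_A$, in which $V$ has codimension at most $\nu$. The restriction of $T$ to this space thus has $(\nu+1)$-st singular value at most $\eta^L$, and all its singular values are at most 1. The volume is therefore at most $\eta^L$. This contradiction proves (6).

**Covering the escaping paths.** Let
$$\mathcal F_A=\{\pi\setminus A:\ \pi\supseteq A\text{ is a path that escapes }E_A\}.$$
By (6), a $p_\nu$-sample contains a member of $\mathcal F_A$ with probability at most $1/2$. In particular, all members are nonempty.

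If $p_\nu=1$, then $\mathcal F_A$ is empty and we put $\mathcal C_A=\emptyset$. Otherwise let $\mathcal C_A$ be the family given by the Park–Pham theorem, after discarding sets that lie in no member of $\mathcal F_A$. In either case, the members of $\mathcal C_A$ are nonempty and disjoint from $A$, and at most $\kappa_\nu^i$ of them have size $i$.

For a set $A$ of size $L$, put $E_A=T_{j,D}W_A$ and $\mathcal C_A=\emptyset$.

**Building and counting the cores.** Let the cores be the smallest family that contains $\emptyset$ and is closed under $A\mapsto A\cup J$ for $J\in\mathcal C_A$.

Given a path $\pi$, start at $A=\emptyset$. If (5) holds, stop. Otherwise some $J\in\mathcal C_A$ lies in $\pi\setminus A$, and we move to $A\cup J$. The core grows at each move. If it reaches size $L$, then it equals $\pi$ and (5) holds. So every path is assigned.

Let $n_\nu$ be the number of cores of size $\nu$. Then $n_0=1$ and $n_\nu\le\sum_{\mu<\nu}n_\mu\kappa_\mu^{\nu-\mu}$. Since the $\kappa_\mu$ increase, induction gives $n_\nu\le\prod_{\mu<\nu}(2\kappa_\mu)$. The logarithm of this product is
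$$\bar b\,\frac{\lambda^\nu-1}{\lambda-1}=s(\tau_\nu-4\Delta).\qquad\square$$

#### Step 3: Removing high degrees in directions that a path barely sees

Write $g^{\le k}$ for the Hermite truncation of $g$ to total degree at most $k$.

**Lemma A.3.** *Let $R\subseteq\mathbb R^d$ be a subspace with $\dim R\le D$ and $\|P_RP_{W_\pi}\|\le\eta$. The part of $g_\pi^{\le k}$ with Hermite degree at least $r$ in the coordinates of $R$ has norm at most $2^{-r(r-2)/2}\|g_\pi\|$.*

*Proof.* Write $W=W_\pi$. Identify the degree-$n$ Hermite component of $g_\pi$, isometrically, with a symmetric tensor $Z\in(\mathbb R^d)^{\otimes n}$. We need only consider $r\le n\le k$.

The projection onto degree at least $r$ in $R$ is dominated by the sum, over all $r$-subsets of the $n$ tensor positions, of the operator that applies $P_R$ at those positions. The squared norm of this part of $Z$ is therefore at most
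$$k^r\big\langle Z,(P_R^{\otimes r}\otimes I)Z\big\rangle.\tag{7}$$

Let $O$ be a uniformly random orthogonal map that fixes $W$ pointwise. The function $g_\pi$ is invariant under $O$, and hence so is $Z$. We may thus replace $P_R^{\otimes r}$ in (7) by $\mathbb E(OP_RO^\top)^{\otimes r}$.

Let $R'=P_{W^\perp}R$. Splitting a vector along $W$ and $W^\perp$ gives $P_R\preceq2\eta^2I+2P_{R'}$. Tensor powers preserve the order of positive semidefinite matrices. With $Q=OP_{R'}O^\top$, we obtain
$$\mathbb E(OP_RO^\top)^{\otimes r}\preceq2^r\,\mathbb E(\eta^2I+Q)^{\otimes r}.\tag{8}$$

Let $Q'$ be an independent copy of $Q$. Then $\operatorname{tr}(QQ')$ is a sum of at most $D^2$ squared inner products of independent uniform unit vectors in $W^\perp$. Each such square has $i$-th moment at most $(2i/(d-L))^i$. For $1\le i\le r$, Minkowski's inequality and $d-L\ge2^{D-1}$ give
$$\|\mathbb EQ^{\otimes i}\|^2\le\|\mathbb EQ^{\otimes i}\|_F^2=\mathbb E(\operatorname{tr}QQ')^i\le\Big(\frac{2rD^2}{d-L}\Big)^i\le\eta^{4i}.$$
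Expanding the tensor power shows that the right side of (8) has norm at most $(4\eta^2)^r$. Hence (7) is at most $(4k\eta^2)^r\|Z\|^2=2^{-r(r-2)}\|Z\|^2$. Sum over $n$. $\square$

#### Step 4: Orthants need large translation-invariant spaces

We split a Gaussian into two independent halves and use the rank of the resulting kernel. The same device appears in quantum optics as the beam splitter (Vogel & Sperling, 2014). We need a version that handles several scales at once.

**Lemma A.4.** *For $0\le\nu\le L$, let $\mathcal P_\nu$ be a translation-invariant space of polynomials on $\mathbb R^{t_\nu}$ with*
$$\dim\mathcal P_\nu\le2^{s(t_\nu-1)-2\Delta}.$$
*Then every $G\in\sum_\nu\mathcal P_\nu\otimes\mathsf H_{D-t_\nu}$ satisfies $|\langle F,G\rangle|\le e^{-c_1\sqrt D}\|G\|$, for an absolute constant $c_1>0$.*

*Proof.* Put $\widetilde G(\mathbf z,\mathbf z')=G((\mathbf z+\mathbf z')/\sqrt2)$. This defines an isometry from $\mathsf H_D$ into $\mathsf H_D\otimes\mathsf H_D$. Let $\mathcal P'_\nu=\{f(\cdot/\sqrt2):f\in\mathcal P_\nu\}$. Translation invariance gives
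$$\widetilde G\in\mathcal V\otimes\mathsf H_D,\qquad\mathcal V=\sum_\nu\mathcal P'_\nu\otimes\mathsf H_{D-t_\nu}.$$

We orthogonalize this sum in increasing order of $\nu$. By induction, the terms before $\nu$ add up to $\mathcal K\otimes\mathsf H_{D-t_\nu}$ for some closed subspace $\mathcal K\subseteq\mathsf H_{t_\nu}$. Let $\mathcal Q_\nu$ be the projection of $\mathcal P'_\nu$ onto $\mathcal K^\perp$. Then $\mathcal V$ is the orthogonal sum of the spaces $\mathcal Q_\nu\otimes\mathsf H_{D-t_\nu}$, and $\dim\mathcal Q_\nu\le\dim\mathcal P_\nu$.

Let $F_t$ be the product of the first $t$ factors of $F$. The remaining factors have norm 1, so
$$\langle F,G\rangle^2\le\|G\|^2\,\|(P_{\mathcal V}\otimes I)\widetilde F\|^2=\|G\|^2\sum_\nu\|(P_{\mathcal Q_\nu}\otimes I)\widetilde F_{t_\nu}\|^2.\tag{9}$$
The $\nu$-th term of the sum is at most the total of the $\dim\mathcal Q_\nu$ largest squared singular values of the kernel $\widetilde F_{t_\nu}$.

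To compute these, apply the Gaussian distribution function to both variables. The kernel $\mathbf 1(z+z'>0)$ becomes $\mathbf 1(v+v'>1)$ on $[0,1]^2$. Up to a reflection this is the Volterra operator, whose singular values are $2/((2n+1)\pi)$ for $n\ge0$. The squared singular values of $\sqrt2\,\mathbf 1(z+z'>0)$ are therefore the numbers $q_n$.

It follows that the squared singular values of $\widetilde F_t$ are the products $q'_{n_1}q_{n_2}\cdots q_{n_t}$, where $q'$ is the probability distribution contributed by the sign factor. Take $t=t_\nu$, and split these products at the threshold $2^{-s(t-1)+\Delta}$.

Any $\dim\mathcal Q_\nu$ products that do not exceed the threshold add up to at most $2^{-\Delta}$. The products above it have total mass at most
$$\Pr\big(Y_2+\dots+Y_t<s(t-1)-\Delta\big),$$
where the $Y_i$ are independent copies of $Y=\log(1/q_n)$ with $n\sim q$. The variable $Y$ is nonnegative, has mean $s$, and has a finite second moment. Thus $\mathbb Ee^{-\theta Y}\le\exp(-\theta s+\theta^2\mathbb EY^2/2)$ for $\theta\ge0$. Chernoff's method bounds the probability by $\exp(-\Delta^2/(2D\,\mathbb EY^2))$.

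Since $\Delta^2/D=\sqrt D$ and (9) has $L+1$ terms, the lemma follows. $\square$

#### Step 5: Combining the leaves

**Truncation.** We use the standard noise-sensitivity argument (Klivans et al., 2008). Let $\mathbf x,\mathbf x'$ be Gaussian with correlation $\varrho=1-1/k$. Their labels can differ only if some decision on the branch of $\mathbf x$ changes. The event that $\mathbf x$ reaches a node is independent of both inputs' coordinates at that node. Writing $y^*_n$ for the Hermite components of $y^*$, we get
$$\sum_n(1-\varrho^n)\|y^*_n\|^2=2\Pr\big(y^*(\mathbf x)\ne y^*(\mathbf x')\big)\le\frac{2D\arccos\varrho}{\pi}.$$
Since $1-\varrho^n\ge1-1/e$ for $n>k$,
$$\|y^*-(y^*)^{\le k}\|=O(\sqrt D\,2^{-r/4}).\tag{10}$$

**Separating the leaves.** Let $G_j$ be the orthogonal projection of $\hat y^{\le k}$ onto the functions of $\mathbf z^{(j)}$ that are odd in $z_1$. These spaces are mutually orthogonal, because each leaf coordinate occurs on only one branch. With (4), this gives
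$$\sum_j\|G_j\|^2\le\|\hat y\|^2,\qquad\langle y^*,\hat y^{\le k}\rangle=2^{-(D-1)/2}\sum_j\langle F,G_j\rangle.\tag{11}$$

**A good leaf.** Fix a good leaf $j$ and apply Lemma A.2. For a core $A$ of size $\nu$, let $\mathcal P_A$ consist of the polynomials on $\mathbb R^{t_\nu}$ with degree at most $k$ in the coordinates of $E_A$ and degree less than $r$ in those of $E_A^\perp$. This space is translation invariant and has dimension at most $(k+1)^L(D+1)^r$.

Suppose $\pi$ is assigned to $A$. By (5), Lemma A.3 applies with $R=T_{j,t_\nu}^\top E_A^\perp$. Remove from $g_\pi^{\le k}$ the part described there. Conditional expectation given $\mathbf z^{(j)}$ only deletes Hermite terms, so it maps the remainder into $\mathcal P_A\otimes\mathsf H_{D-t_\nu}$. The removed parts, over all paths, have total norm at most
$$B\,2^{-r(r-2)/2}\le2^{-D}.$$
This is the only use of the cap on $B$.

Let $\mathcal P_\nu$ be the sum, over all cores $A$ of size $\nu$, of $\mathcal P_A$ and its reflection in $z_1$. This space is translation invariant, and
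$$\dim\mathcal P_\nu\le2^{s(\tau_\nu-4\Delta)+O(r\log D)}\le2^{s(t_\nu-1)-2\Delta}.$$
Taking odd parts in $z_1$, we see that $G_j$ is within $2^{-D}$ of $\sum_\nu\mathcal P_\nu\otimes\mathsf H_{D-t_\nu}$. Lemma A.4 now gives
$$|\langle F,G_j\rangle|\le e^{-c_1\sqrt D}\|G_j\|+2^{1-D}.$$

**Summation.** For the remaining leaves, use $|\langle F,G_j\rangle|\le\|G_j\|$. Combining (10), (11), Lemma A.1 and the Cauchy–Schwarz inequality yields
$$|\langle y^*,\hat y\rangle|\le\Big(e^{-c_1\sqrt D}+2^{-\Delta/4}+O(\sqrt D\,2^{-r/4})\Big)\|\hat y\|+2^{(1-D)/2}.$$
This proves Theorem 3.1 with $c=c_1/2$. $\square$

### A.3 Proof for Theorem 4.1

We first build a network with hard gates $\mathbf 1(\mathbf w^\top\mathbf x>0)$. These are scale invariant, so we may again use Gaussian inputs. The notation $\mathbf z>0$ means that every coordinate is positive.

The next lemma approximates an orthant with two bias-free layers. Its last step is Maurey's sampling argument, as used by Barron (1993).

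**Lemma A.5.** *There is an absolute integer $C_1$ with the following property. For all integers $1\le h\le H$, there are $n\le2^{C_1H}$ nonzero vectors $\mathbf w_i\in\mathbb R^h$ and real coefficients with $\sum_i|c_i|\le2^{C_1H}$ such that, in $\mathsf H_h$,*
$$\Big\|\mathbf 1(\mathbf z>0)-\mathbf 1(z_1>0)\sum_{i=1}^nc_i\mathbf 1(\mathbf w_i^\top\mathbf z>0)\Big\|\le4^{-H}.$$

*Proof.* Let $g(u)=ue^{-u}\mathbf 1(u>0)$. For $\theta\in\mathbb R^h$, let $G_\theta(\mathbf z)=\prod_ig(e^{\theta_i}z_i)$. Then $\int G_\theta(\mathbf z)\,d\theta=\mathbf 1(\mathbf z>0)$.

**Truncating the scales.** For $\Lambda>0$, define
$$\Omega=\Big\{\theta:\min_i\sum_l|\theta_l-\theta_i|\le\Lambda\Big\},\qquad\psi(\mathbf z)=\int_\Omega G_\theta(\mathbf z)\,d\theta.$$
A median minimizes the sum of absolute deviations, so $\Omega$ contains $\{\|\theta\|_1\le\Lambda\}$.

Conditional on $\mathbf z>0$, draw $\theta$ with density $G_\theta(\mathbf z)$. After averaging over $\mathbf z$, its coordinates are independent copies of $\ln(X/|z|)$, with $X$ standard exponential and $z$ an independent standard Gaussian. Both $X$ and $|z|$ have finite moments of orders $\pm1/2$, so $C_2=\mathbb Ee^{|\theta_1|/2}$ is finite. Since $0\le\psi\le\mathbf 1(\mathbf z>0)$,
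$$\|\mathbf 1(\mathbf z>0)-\psi\|^2\le\Pr(\|\theta\|_1>\Lambda)\le C_2^he^{-\Lambda/2}.$$
Choose $\Lambda$ to be a large enough constant multiple of $H$ that $\|\mathbf 1(\mathbf z>0)-\psi\|\le4^{-H}/4$.

**Writing the odd part as a mixture of signs.** Write $\theta=\theta'+(v,\dots,v)$ with $\theta'_1=0$. Membership in $\Omega$ depends only on $\theta'$. The admissible $\theta'$ form a union of $h$ sets, each a volume-preserving linear image of an $\ell_1$ ball of radius $\Lambda$ in $\mathbb R^{h-1}$. Their total volume is at most
$$h\,\frac{(2\Lambda)^{h-1}}{(h-1)!}\le he^{2\Lambda}.$$

Fourier inversion gives $g(u)=\frac1{2\pi}\int e^{\mathrm i\omega u}(1+\mathrm i\omega)^{-2}d\omega$, and the measure here has total variation $1/2$. Hence $G_{\theta'}(\mathbf z)=\int e^{\mathrm i\mathbf w^\top\mathbf z}d\mu_{\theta'}(\mathbf w)$ for an absolutely continuous complex measure of total variation $2^{-h}$.

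The partial integrals of $\int_0^\infty\sin(\tau u)\,d\tau/\tau=\frac\pi2\operatorname{sign}(u)$ are uniformly bounded. By dominated convergence,
$$\int_{\mathbb R}\big[G_{\theta'}(e^v\mathbf z)-G_{\theta'}(-e^v\mathbf z)\big]dv=\mathrm i\pi\int\operatorname{sign}(\mathbf w^\top\mathbf z)\,d\mu_{\theta'}(\mathbf w).$$
Integrate over the admissible $\theta'$ and take real parts. This gives
$$\psi(\mathbf z)-\psi(-\mathbf z)=\int\operatorname{sign}(\mathbf w^\top\mathbf z)\,d\xi(\mathbf w)$$
for a real signed measure $\xi$ of total variation $\Xi\le\pi he^{2\Lambda}=2^{O(H)}$.

**Sampling.** Draw $n'=\lceil4\,\Xi^2\,16^H\rceil$ independent vectors from $|\xi|/\Xi$. Give each the weight $\pm\Xi/n'$ according to the sign of $\xi$. The resulting sum estimates the integral with expected squared error at most $\Xi^2/n'$, so some draw has error at most $4^{-H}/2$.

That sum is within $4^{-H}$ of $\mathbf 1(\mathbf z>0)-\mathbf 1(-\mathbf z>0)$. Write each sign as a difference of two hard gates, and multiply by $\mathbf 1(z_1>0)$. $\square$

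*Proof of Theorem 4.1.* Let $C_3=C_1+1$ and $H_0=\lceil\log(8C_3/\epsilon)\rceil$.

**Stages.** Process the tree from the root down. When $t\ge1$ decision levels remain, let $H=\lfloor(t+b)/C_3\rfloor$.

- If $H\ge H_0$, run an *approximate stage*, which handles $h=\min(t,H)$ levels with two layers.
- Otherwise run an *exact stage*, which handles one level with one layer.

In both cases, the first layer has two neurons $(v,\pm)$, with gates $\mathbf 1(\pm\mathbf u_v^\top\mathbf x>0)$, for each node $v$ at level $D-t$. In an exact stage, the *exit* of such a neuron is the corresponding child of $v$.

In an approximate stage, consider each node $e$ that is $h$ levels below $v$. Apply Lemma A.5 to the $h$ signed coordinates leading from $v$ to $e$, with the coordinate of $v$ first. Put the resulting gates in the second layer as neurons $(e,i)$, each with exit $e$. The neuron $(v,\pm)$ on the side of $e$ feeds $(e,i)$ with weight $c_i$.

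A neuron with exit $e$ feeds the neurons $(e,\pm)$ of the next stage with weight 1. All other edges have weight 0. Finally, multiply each edge into the last layer by the label of the receiving neuron's exit. There are at least two layers, so this is a network of the form (1) with hard gates.

**Width.** The first layer of a stage has $2^{D-t+1}\le2^D$ neurons. A second layer has at most $2^{D-t+h+C_1H}\le2^{D-t+C_3H}\le2^{D+b}$. Pad each layer with disconnected neurons.

**Depth.** An approximate stage that does not finish the tree multiplies $t+b$ by at most $1-1/(2C_3)$ and leaves it at least $b+1$. There are therefore $O(\log(2+D/(b+1)))$ approximate stages. An exact stage has $t<C_3H_0$, so there are $O(\log(1/\epsilon))$ of those.

**Path mass.** An approximate stage multiplies the path mass by at most $2^{h+C_1H}$, and an exact stage multiplies it by 2. Every approximate stage except possibly the last has $H=h$. The total is therefore $2^{O(D+b)}$.

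**Error.** For a node $v$ at the start of a stage, let $y_v$ be the label function of its subtree and let $\hat y_v$ be the network's version of it. Then
$$y_v=\sum_eI_ey_e,\qquad\hat y_v=\sum_e\hat I_e\hat y_e.$$
Here $I_e$ indicates that the decisions from $v$ lead to $e$, and $\hat I_e$ is its approximation. The $I_e$ partition the input space. Both $I_e$ and $\hat I_e$ are independent of $(y_e,\hat y_e)$, since they use different coordinates.

Suppose $\|\hat y_e-y_e\|\le\epsilon'$ for all $e$. In an approximate stage,
$$\|\hat y_v-y_v\|\le\Big\|\sum_eI_e(\hat y_e-y_e)\Big\|+\sum_e\|\hat I_e-I_e\|\,\|\hat y_e\|\le\epsilon'+2^{-H}(1+\epsilon').$$
An exact stage adds no error. Each value $H\ge H_0$ occurs in at most $C_3$ stages, so the sum of $2^{-H}$ over approximate stages is at most $2C_32^{-H_0}\le\epsilon/4$. The total error is at most $e^{\epsilon/4}-1\le\epsilon/2$.

Finally, return to the sphere and replace each hard gate by $\phi(K\mathbf w^\top\mathbf x)$. By dominated convergence, a large enough $K$ adds at most $\epsilon/2$ to the error. The path coefficients do not change. $\square$

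### A.4 Proof for Corollary 4.2

*Proof.* For $b\le D$, the network of Theorem 4.1 has path mass $2^{O(D)}$, which is below the cap for large $D$. This gives the upper bound.

For the lower bound, take a DLGN of depth $L$ that meets the conditions. If $L>2\log D$, there is nothing to prove. Otherwise its error contradicts (2) unless the condition on $m=ML$ in Theorem 3.1 fails. Since $\log L\le D^{3/4}$, this forces
$$\lambda^L>1+\frac D{b+12D^{3/4}}.$$
If $b\ge D^{3/4}$, the right side is at least $1+D/(13b)$. If $b<D^{3/4}$, it is at least $D^{1/4}/13$. In both cases, together with $L\ge1$, we obtain $L=\Omega(\log(2+D/(b+1)))$. $\square$
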